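# The price of M-estimation for arbitrary measurement matrices, with log-concave signal and additive noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Advani and Ganguli argued that, for log-concave signal and noise and iid Gaussian measurements, a smoothed form of MAP inference asymptotically attains the minimum mean squared error (MMSE). We ask how much of this equivalence survives for an arbitrary $N\times P$ measurement matrix, when the noise is additive and the signal and noise have independent log-concave components. First, we construct matrices with $N/P\to2$ on which every fixed convex residual loss and regularizer, subject to mild growth and uniqueness conditions, loses a factor of order $P$ against the MMSE. This order is sharp, because ridge regression never loses more than $O(N+P)$. Second, we allow the loss and regularizer to vary across measurements and components. Then, for every matrix, a convex piecewise quadratic M-estimator is within a factor $O(\log^4(N+P))$ of the MMSE, in all directions at once. The proof rests on a new lower bound for the MMSE, which is tight up to this factor even when the Fisher information is infinite. Third, we show that no convex choice with unique minimizers can reduce the factor to $1+o(1)$ for all matrices.

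## 1 Introduction

Theories of high dimensional inference usually assume a random measurement matrix, so that all measurements are statistically alike. Actual experiments often lack this symmetry. Some quantities are measured many times, others only once, and others only in combination with nuisance variables. We ask whether convex optimization can still replace Bayesian integration in such settings.

We wish to recover a signal $s^0\in\mathbb R^P$ from

$$y_\mu=x_\mu\cdot s^0+\epsilon_\mu,\qquad \mu=1,\dots,N. \tag{1}$$

The matrix $X$ with rows $x_\mu$ is deterministic and known. Zero rows carry no information, so we assume there are none. The variables $s_i^0$ and $\epsilon_\mu$ are all independent and have known log-concave densities.

The error matrix of an estimator is $\mathcal E(\hat s)=\mathbb E(\hat s-s^0)(\hat s-s^0)^T$, and its trace is the mean squared error (MSE). The posterior mean has the smallest error matrix in the positive semidefinite order. We call this matrix $M$, so the MMSE is $\operatorname{tr}M$.

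For additive noise, the optimal M-estimator of [1] has the form

$$\hat s=\arg\min_s\Big[\sum_\mu\rho(y_\mu-x_\mu\cdot s)+\sum_i\sigma(s_i)\Big], \tag{2}$$

with $\rho$ and $\sigma$ convex. With iid signal and noise, so do maximum a posteriori (MAP) inference and ridge regression. We call (2) a *shared* M-estimator. We also consider *individual* M-estimators

$$\hat s=\arg\min_s\Big[\sum_\mu\mathcal L_\mu(y_\mu,x_\mu\cdot s)+\sum_i\sigma_i(s_i)\Big], \tag{3}$$

where each $\mathcal L_\mu(y,\cdot)$ and $\sigma_i$ is convex and may be designed with knowledge of $X$ and the distributions. Our problem is to find how far each class can be from the MMSE.

### 1.1 Related work and Outline

Optimal M-estimators for Gaussian matrices were derived in [2, 3] and related to Bayesian inference through message passing in [1]. Celentano and Montanari [4] determined when convex penalized least squares attains the error of Bayesian message passing. Tan, Yang and Rush [5] extended this to right-rotationally invariant matrices. All of these results are asymptotic and rely on the randomness of $X$.

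At finite sample size, smoothed Fisher information has been used for location estimation [6], and there are bounds for regression with uniform noise [7]. The bias that drives our first example is related to the incidental parameter problem [8] and to the bias of M-estimators under asymmetric noise [9]. We know of no earlier result that determines $M$, or matches it by M-estimation, up to logarithmic factors for all matrices and all log-concave laws in (1).

In Section 2 we show that fixed shared M-estimators lose a factor of order $P$. In Section 3 we bound $M$ from below by the solution $\Sigma$ of a self-consistent equation, and show along the way that ridge regression loses at most $O(N+P)$. In Section 4 we construct an individual M-estimator with error matrix $O(\log^4(N+P))\,\Sigma$. In Section 5 we rule out exact equivalence, and Section 6 discusses what remains open.

## 2 A lower bound for shared M-estimators

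Let the signal components be standard Gaussian, and let the noise be exponential with mean one. Call a pair $(\rho,\sigma)$ *regular* if:

- $\rho:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous, has a unique minimizer, and is bounded by a polynomial on some right half-line;
- $\sigma:\mathbb R\to\mathbb R$ is convex and has polynomial growth.

In this model MAP is regular, and so is the estimator of [1] for any fixed smoothing parameters.

**Theorem 1.** *For this signal and noise there is a sequence of matrices, with $P\to\infty$ and $N/P\to2$, such that for every fixed regular pair, any minimizer $\hat s$ in (2) satisfies*

$$\liminf\ \frac{\operatorname{tr}\mathcal E(\hat s)}{P\operatorname{tr}M}>0.$$

If no minimizer exists, we count the error as infinite. The idea is that one part of the matrix forces $\rho$ to be infinite on negative residuals, while another part makes every such loss biased.

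### 2.1 The measurement matrix

Fix a large integer $m$. We describe the measurements in rescaled unknowns $\beta_i$, defined by $s_i=e^{-m/2}\sqrt{w_i}\,\beta_i$ for weights $w_i$ given below. Thus

$$|\hat s-s^0|^2=e^{-m}\sum_i w_i(\hat\beta_i-\beta^0_i)^2.$$

The matrix is block diagonal. Each block has its own unknown $t$, and possibly nuisance unknowns $u_l$. Every nuisance unknown has weight $m^{-2}$.

- **Block A** has $m$ measurements of $t$, which has weight $m$.
- **Block B** measures $t+u_l$ for $l<m$, and $t-\sum_{l<m}u_l$. Here $t$ has weight $1$.
- **Block C$_j$**, for $1\le j\le\log_2m$, measures $t+\delta u_l$ and $u_l$ for each $l\le\lfloor\delta m\rfloor$, where $\delta=2^{-j}$. Here $t$ has weight $4^{-j}$.

Then $N\sim4m$ and $P\sim2m$.

In block A the smallest observation estimates $t$ with MSE $2/m^2$. Unbiased linear estimators give MSE $1/m$ for $t$ in B, $O(2^j/m)$ for $t$ in C$_j$, and at most $1$ for each nuisance unknown. Summing with the weights gives $\operatorname{tr}M=O(e^{-m}/m)$.

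### 2.2 Three incompatible demands on the loss

Suppose Theorem 1 fails. Then the MSE is $o(e^{-m})$ along a subsequence. In probability, $\hat t-t$ is then $o(m^{-1/2})$ in A, and $o(1)$ in B and in each fixed C$_j$. Also $|\hat\beta-\beta^0|\le m$ and $|s^0|\le m$ with probability tending to one.

Moving $\beta$ by a polynomial in $m$ changes the regularizer by at most $e^{-m/2}$ times a polynomial in $m$. Hence, with probability tending to one, $\hat\beta$ minimizes the loss of each block to within $e^{-m/3}$, among competitors within any fixed polynomial distance of $\beta^0$. We use only this near-minimality. Normalize $\min\rho=0$.

**Block B places the minimum at 1.** This block is square and invertible, so all its residuals can be set to the minimizer $r_*$ of $\rho$. By near-minimality the fitted residuals converge uniformly to $r_*$. Their average is $\bar\epsilon-(\hat t-t)$, which tends to $1$. Therefore $r_*=1$.

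**Block A forces an infinite wall at 0.** The smallest fitted residual tends to $0$, so $\rho$ is finite on $(0,\infty)$. Let $\psi$ be its right derivative, and set

$$S(x)=\sum_{\mu\le m}\psi(\epsilon_\mu+x),\qquad \frac{\mathbb ES(x)}m=e^x\int_x^\infty\psi(r)e^{-r}dr=\mathbb E\rho(\epsilon+x)-\rho(x).$$

For fixed $x\in(0,1)$, convexity and near-minimality give $S(x)\ge-o(1)$. By the law of large numbers,

$$\rho(x)\le\mathbb E\rho(\epsilon+x)\le(1-e^{-1})\rho(x)+\mathbb E\rho(\epsilon+1).$$

Thus $\rho_0=\lim_{x\downarrow0}\rho(x)$ is finite. It is positive because the minimizer is unique.

Suppose $\rho$ were finite in a neighborhood of $0$. For each $a>0$, near-minimality would give $S(a/\sqrt m)\ge-o(1)$ and $S(-a/\sqrt m)\le o(1)$. Since $S$ is monotone,

$$|S(0)|\le S(a/\sqrt m)-S(-a/\sqrt m)+o(1).$$

The function $\mathbb ES(x)/m$ would be Lipschitz near $0$, so the difference on the right has mean $O(a\sqrt m)$. As $a$ is arbitrary, $S(0)=o(\sqrt m)$ in probability. This contradicts the central limit theorem, since $\psi(\epsilon)$ has finite variance and is not constant. Hence $\rho=\infty$ on $(-\infty,0)$.

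**The blocks C$_j$ exclude the wall.** Eliminating a nuisance unknown from its two measurements gives the loss

$$\Phi(d)=\min\{\rho(r_1)+\rho(r_2):r_1-\delta r_2=d\},$$

with effective noise $D=\epsilon_1-\delta\epsilon_2$. The function $\Phi$ is finite and convex. Both $\Phi$ and the minimizing residuals grow at most polynomially in $d$.

Near-minimality and the law of large numbers, which is locally uniform for convex functions, show that $x=0$ minimizes $\mathbb E\Phi(D-x)$. So $\mathbb E\Phi'(D)=0$. The density of $D$ is proportional to $e^{-d}$ for $d>0$ and to $e^{d/\delta}$ for $d<0$, with the same constant. Integration by parts therefore gives

$$\mathbb E\Phi(\epsilon)=\mathbb E\Phi(-\delta\epsilon)\qquad\text{for every }\delta=2^{-j}. \tag{4}$$

Choosing $r_2=1$ gives $\Phi(x)\le\rho(x+\delta)$. So the left side of (4) has upper limit at most $\mathbb E\rho(\epsilon)$ as $\delta\to0$. On the other hand, for $x>0$ the wall gives

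$$\Phi(-\delta x)=\min_{r\ge0}\big[\rho(r)+\rho(x+r/\delta)\big].$$

For $r\ge\sqrt\delta$ the second term tends uniformly to infinity. For $r<\sqrt\delta$ the sum is at least $\rho(\sqrt\delta)+\rho(x)1_{x>1}$. Fatou's lemma and (4) now yield

$$\mathbb E\rho(\epsilon)\ge\rho_0+\mathbb E[\rho(\epsilon)1_{\epsilon>1}].$$

But $\mathbb E[\rho(\epsilon)1_{\epsilon\le1}]\le(1-e^{-1})\rho_0<\rho_0$. This contradiction proves Theorem 1. ∎

## 3 A lower bound on the MMSE for every measurement matrix

We return to the general model (1). From now on $c$ and $C$ denote positive universal constants.

### 3.1 From log-concave densities to random weights

Regard the prior as $P$ additional measurements $0=s_i^0+(-s_i^0)$, and put $n=N+P$. After shifting and rescaling each equation, the model reads

$$d_\mu=a_\mu\cdot s^0+\zeta_\mu,\qquad \mu=1,\dots,n. \tag{5}$$

The $d_\mu$ are known. The $\zeta_\mu$ are independent and log-concave, with median $0$ and density $1/2$ at the median. Let $A$ be the matrix with rows $a_\mu$, which has rank $P$.

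Consider one such $\zeta$, with density $f$ and distribution function $F$. Write $\zeta=T(\xi)$, where $T$ is increasing and $\xi$ has the Laplace density $\frac12e^{-|\xi|}$. Define the hazard rate

$$h(\xi)=1/T'(\xi)=2e^{|\xi|}f(T(\xi)).$$

It is well known that $I=f\circ F^{-1}$ is concave on $(0,1)$, since its derivative is $(\log f)'\circ F^{-1}$. As $I$ is also positive, $|I'(p)|\le I(p)/\min(p,1-p)$. Likewise $I(p')\le2I(p)$ whenever $p$ lies between $1/2$ and $p'$. In terms of $h$, these facts give

$$h(0)=1,\qquad 0\le\operatorname{sign}(\xi)(\log h)'(\xi)\le2,\qquad |(\log f)'(T(\xi))|\le h(\xi), \tag{6}$$

$$e^{-|\xi'|}h(\xi')\le2e^{-|\xi|}h(\xi)\quad\text{for $\xi$ between $0$ and $\xi'$}. \tag{7}$$

In particular $1\le h(\xi)\le2e^{|\xi|}$, and $T$ is 1-Lipschitz.

**Lemma 2.** *Let $H=\sum_\mu h_\mu(\xi_\mu)^2a_\mu a_\mu^T$. Then $M\succeq c\,\mathbb EH^{-1}$.*

*Proof.* Reveal to the estimator the variables $\omega_\mu=\xi_\mu+U_\mu$, where the $U_\mu$ are independent with density $\chi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This can only decrease $M$.

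Given $\omega$, the $\zeta_\mu$ remain independent. Their densities are proportional to $f_\mu(\zeta)\chi(\omega_\mu-T_\mu^{-1}(\zeta))$, and so are Lipschitz and compactly supported. By (6), each score is at most $h_\mu(\xi_\mu)(1+|\chi'/\chi|(U_\mu))$ in modulus. The conditional density of $U_\mu$ is at most $e^2\chi$, and $\int\chi'^2/\chi<\infty$. Since $\log h_\mu$ is 2-Lipschitz, the conditional Fisher information satisfies $\mathcal I_\mu\le Ch_\mu(\omega_\mu)^2$.

The van Trees inequality [10] bounds the conditional error matrix below by the inverse of the total information of prior and data. This information is $\sum_\mu\mathcal I_\mu a_\mu a_\mu^T$. Finally, $h_\mu(\omega_\mu)\le e^2h_\mu(\xi_\mu)$. ∎

This already shows that the order in Theorem 1 is sharp.

**Corollary 3.** *In model (1), the ridge estimator minimizing $\sum_\mu(d_\mu-\mathbb E\zeta_\mu-a_\mu\cdot s)^2$ satisfies $\mathcal E(\hat s)\preceq CnM$.*

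For iid signal and iid noise this is a shared estimator with a fixed regular pair.

*Proof.* Since $\operatorname{Var}\zeta_\mu\le2$, its error matrix is at most $2(A^TA)^{-1}$. Given $v\ne0$, put $u=(A^TA)^{-1}v$ and $z_\mu=|a_\mu\cdot u|/\|Au\|_1$. From $\Pr(h_\mu>t)\le2/t$ we get $\mathbb E\min(h_\mu^2z_\mu^2,64)\le32z_\mu$. By Markov's inequality, with probability at least $1/2$,

$$u^THu\le64\|Au\|_1^2\le64n|Au|^2.$$

On this event $v^TH^{-1}v\ge(v\cdot u)^2/u^THu\ge v^T(A^TA)^{-1}v/(64n)$. Apply Lemma 2. ∎

### 3.2 From random weights to a self-consistent equation

The weights $h_\mu^2$ can have infinite mean, as they do for uniform or exponential noise. Jensen's inequality then says nothing about $\mathbb EH^{-1}$. However, a very large weight is partly wasted, because it constrains only one direction. The next result quantifies this.

**Proposition 4.** *Let $a_1,\dots,a_n$ be nonzero and span $\mathbb R^P$. Let $h_1,\dots,h_n$ be independent, with values in a compact subset of $(0,\infty)$. Put $J_\mu(\eta)=\mathbb E[\eta h_\mu^2/(\eta+h_\mu)]$ and $K=162$. Then*

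$$\Sigma^{-1}=K\sum_\mu J_\mu(\eta_\mu)\,a_\mu a_\mu^T,\qquad \eta_\mu=(a_\mu^T\Sigma a_\mu)^{-1/2} \tag{8}$$

*has a unique positive definite solution, and $\mathbb E\big(\sum_\mu h_\mu^2a_\mu a_\mu^T\big)^{-1}\succeq\Sigma$.*

Equation (8) resembles the effective medium approximation for random resistor networks [11]. For linear $J_\mu$ it defines $\ell_1$ Lewis weights [12]. The contraction argument below is the one Cohen and Peng used for those weights [13].

*Proof.* For positive weights $w$, let $H_w=\sum_\nu w_\nu a_\nu a_\nu^T$ and

$$c_w(v)=\frac1{v^TH_w^{-1}v}=\min_{u\cdot v=1}u^TH_wu.$$

Call a positive, differentiable, nondecreasing, concave function on $(0,\infty)$ a *rule*. Given rules $\phi_\nu$, define $\mathcal T(w)_\nu=\phi_\nu(\sqrt{c_w(a_\nu)})$.

If $w'\le tw$ with $t\ge1$, then $\mathcal T(w')\le\sqrt t\,\mathcal T(w)$. So $\mathcal T$ is monotone and is a contraction for the metric $\|\log w-\log w'\|_\infty$. It has a unique fixed point, which lies below any $w'$ satisfying $\mathcal T(w')\le w'$. The rules $KJ_\nu$ give (8).

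We replace these rules, one at a time, by the constant rules $h_\nu^2$. We will show that no replacement increases the expectation of $\log c_w(v)$ at the fixed point. Jensen's inequality then gives the proposition.

Consider the replacement of rule $\mu$, and condition on all earlier replacements. Let $w$ be the current fixed point, and let $\Delta$ be the resulting change in $\log c_w(v)$. Change coordinates so that $H_w=I$, and scale $v$ to unit length. Set

$$\theta_\nu=\frac{a_\nu}{|a_\nu|},\qquad \tau_\nu=w_\nu|a_\nu|^2,\qquad r=h_\mu^2|a_\mu|^2,\qquad W=r-\tau_\mu.$$

Then $\sum_\nu\tau_\nu\theta_\nu\theta_\nu^T=I$, so $\tau_\mu\le1$ and $W>-1$. For $\nu\ne\mu$, let $\kappa_\nu\in[0,1]$ be the value of $\eta\phi_\nu'(\eta)/\phi_\nu(\eta)$ at $\eta=1/|a_\nu|$. Put $\kappa_\mu=0$.

**A comparison principle.** For a function $g$ on the unit sphere, define

$$Q_g=\sum_\nu\tau_\nu\kappa_\nu g(\theta_\nu)\,\theta_\nu\theta_\nu^T.$$

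If $g>-1$, take trial weights $w'_\mu=h_\mu^2$ and $w'_\nu=w_\nu(1+\kappa_\nu g(\theta_\nu))$ for $\nu\ne\mu$. Then $H_{w'}=I+Q_g+W\theta_\mu\theta_\mu^T$. Suppose that

$$c_{w'}(\theta)\le(1+g(\theta))^2\quad\text{for all unit vectors }\theta. \tag{9}$$

Each rule lies below its tangent line, so $\mathcal T(w')\le w'$ for the new rules. The new fixed point is therefore below $w'$, and $\Delta\le2g(v)$.

**Moderate weights.** Let $\pi(\theta)=(\theta\cdot\theta_\mu)^2$ and $(\mathcal Qg)(\theta)=\theta^TQ_g\theta$. The operator $\mathcal Q$ preserves positivity and satisfies $\mathcal Q1\le1$. Thus

$$\gamma=(2-\mathcal Q)^{-1}\pi=\sum_{k\ge0}2^{-k-1}\mathcal Q^k\pi$$

takes values in $[0,1]$. For $g=W\gamma$ we have $c_{w'}(\theta)\le\theta^TH_{w'}\theta=1+2g(\theta)$. So (9) holds, and

$$\Delta\le2W\gamma(v). \tag{10}$$

**Large weights.** Suppose $W\ge1$. Let $\Pi$ project onto $\theta_\mu^\perp$, and define

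$$(\tilde{\mathcal Q}g)(\theta)=(\Pi\theta)^TQ_g(\Pi\theta),\qquad \tilde\gamma=(2-\tilde{\mathcal Q})^{-1}\pi.$$

As before, $\pi/2\le\tilde\gamma\le1$. We verify (9) for $g=\lambda\tilde\gamma$ with $\lambda=16\sqrt W$.

If $\pi(\theta)\ge1/2$, then

$$c_{w'}(\theta)\le1+\lambda+W\le(1+4\sqrt W)^2\le(1+g(\theta))^2.$$

If $\pi=\pi(\theta)<1/2$, put $q=(\tilde{\mathcal Q}\tilde\gamma)(\theta)$, so that $2\tilde\gamma(\theta)=\pi+q$. The test vector $u=\Pi\theta/(1-\pi)$ gives

$$c_{w'}(\theta)\le\frac1{1-\pi}+\frac{\lambda q}{(1-\pi)^2}\le1+2\pi+\lambda q+6\lambda q\pi\le\Big(1+\lambda\frac{\pi+q}2\Big)^2.$$

Hence $\Delta\le32\sqrt W\,\tilde\gamma(v)$.

**Comparing $\tilde\gamma$ with $\gamma$.** Write $Q=Q_{\tilde\gamma}\preceq I$ and $G=\sum_\nu\tau_\nu\tilde\gamma(\theta_\nu)$. Summing $2\tilde\gamma=\pi+\tilde{\mathcal Q}\tilde\gamma$ against the $\tau_\nu$ gives $2G=1+\operatorname{tr}(\Pi Q\Pi)\le1+G$. So $G\le1$. By Cauchy–Schwarz,

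$$(\theta^TQ\theta_\mu)^2\le(\mathcal Q\pi)(\theta)\sum_\nu\tau_\nu\kappa_\nu\tilde\gamma(\theta_\nu)^2\le(\mathcal Q\pi)(\theta).$$

Expanding $\Pi\theta=\theta-(\theta\cdot\theta_\mu)\theta_\mu$ now gives $\tilde{\mathcal Q}\tilde\gamma\le\mathcal Q\tilde\gamma+2\pi+\mathcal Q\pi$. Therefore $(2-\mathcal Q)\tilde\gamma\le3\pi+\mathcal Q\pi$. Applying $(2-\mathcal Q)^{-1}$ yields $\tilde\gamma\le3\gamma+\mathcal Q\gamma\le5\gamma$. Thus

$$\Delta\le160\sqrt W\,\gamma(v)\qquad\text{for }W\ge1. \tag{11}$$

**Averaging.** Using (10) when $W<1$ and (11) otherwise, we obtain

$$\Delta\le\gamma(v)\big[162\min(r,\sqrt r)-2\tau_\mu\big].$$

The function $\gamma$ does not depend on $h_\mu$, and

$$\mathb{E}\min(r,\sqrt r)\le2|a_\mu|^2J_\mu(1/|a_\mu|)=2\tau_\mu/K.$$

With $K=162$ this gives $\mathbb E\Delta\le0$. ∎

Let $\ell=\log(2n)$. From now on, $\Sigma$ denotes the solution of (8) when $h_\mu$ has the law of $h_\mu(\xi_\mu)$ conditioned on $|\xi_\mu|\le\ell$. All $n$ of these conditions hold with probability at least $1/2$, and conditioning on them preserves independence. Lemma 2 and Proposition 4 therefore give

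$$M\succeq c\,\Sigma. \tag{12}$$

## 4 An individual M-estimator that nearly attains the bound

**Theorem 5.** *For every matrix $X$, and all independent log-concave signal and additive noise components in (1), there is an individual M-estimator with*

$$c\,\Sigma\preceq M\preceq\mathcal E(\hat s)\preceq C\log^4(2n)\,\Sigma.$$

*Its losses depend only on the residuals $y_\mu-x_\mu\cdot s$. Each loss and regularizer is strongly convex, continuously differentiable, and made of at most two quadratic pieces.*

Intuitively, $1/\eta_\mu$ is the precision with which $a_\mu\cdot s^0$ can be inferred. Each loss should exploit only those features of its noise density that are wider than this. The smoothing in [1] follows the same principle with one common scale. Here each row has its own scale, and we add a linear term to remove bias.

### 4.1 Choosing the losses

Let $C_1$ be a large universal constant, and set

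$$L=C_1\ell,\qquad B=16K\ell L^2,\qquad \Lambda=16K\ell B=B^2/L^2.$$

Thus $\Lambda=O(\ell^4)$. The constants $c,C$ in the proof do not depend on $C_1$. Define

$$j_\mu(\eta)=\max_{|\xi|\le\ell}e^{-|\xi|}h_\mu(\xi)\min(h_\mu(\xi),\eta).$$

The conditioned density of $\xi_\mu$ is at most $e^{-|\xi|}$. Hence $J_\mu(\eta)\le2\ell\,j_\mu(\eta)\le2\ell B\,j_\mu(\eta/B)$.

We now choose a stiffness $k_\mu$ and a location $\xi_\mu^*$ for each row.

- If $\eta_\mu\le B$, set $k_\mu=\xi_\mu^*=0$. In this case $j_\mu(\eta_\mu/B)\le2$ by (7).
- Otherwise, start at a maximizer in the definition of $j_\mu(\eta_\mu/B)$. Move toward $0$, if necessary, until $h_\mu\le\eta_\mu/B$. Call this point $\xi_\mu^*$ and set $k_\mu=h_\mu(\xi_\mu^*)$. By (7), $e^{-|\xi_\mu^*|}k_\mu^2\ge j_\mu(\eta_\mu/B)/2$.

Changing the sign of equation $\mu$ in (5) if needed, we assume $\xi_\mu^*\ge0$. In both cases,

$$k_\mu\le\min(\eta_\mu/B,\,4n),\qquad 1+\tfrac12e^{-\xi_\mu^*}k_\mu^2\ge\frac{J_\mu(\eta_\mu)}{8\ell B}. \tag{13}$$

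With $q_\mu=T_\mu(\xi_\mu^*-1)$, our estimator is

$$\hat s=\arg\min_s\Big[\sum_{\mu=1}^n\rho_\mu(d_\mu-a_\mu\cdot s)-b\cdot s\Big],\qquad \rho_\mu(r)=\frac{r^2}2+\frac{k_\mu^2}2(r-q_\mu)_+^2. \tag{14}$$

The deterministic vector $b$ is chosen in Section 4.3. The last $P$ terms and the linear term are separable, so (14) has the form (3). The error $\hat u=\hat s-s^0$ minimizes $\Psi_\xi(u)-b\cdot u$, where

$$\Psi_\xi(u)=\sum_\mu\rho_\mu\big(T_\mu(\xi_\mu)-a_\mu\cdot u\big).$$

### 4.2 Stability of the error

Define

$$H_\xi=\sum_\mu\big(1+k_\mu^21_{\xi_\mu\ge\xi_\mu^*}\big)a_\mu a_\mu^T,\qquad \mathcal G=\{\xi:H_\xi\succeq\Sigma^{-1}/\Lambda\}.$$

By (8) and (13), $\mathbb EH_\xi\succeq2\Sigma^{-1}/\Lambda$.

We use the matrix Chernoff bound [14]. It concerns a sum of independent positive semidefinite $P\times P$ matrices of norm at most $R$, whose mean has least eigenvalue $\lambda_0$. The least eigenvalue of the sum falls below $\lambda_0/2$ with probability at most $Pe^{-\lambda_0/(8R)}$.

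The random summands of $\Lambda\Sigma^{1/2}H_\xi\Sigma^{1/2}$ have norm at most $\Lambda k_\mu^2/\eta_\mu^2\le L^{-2}$. Its deterministic part can be split into equally small pieces. Therefore

$$\Pr(\mathcal G^c)\le Pe^{-L^2/4}. \tag{15}$$

For the analysis, let $\tilde u(\xi)$ minimize $\Psi_\xi(u)-b\cdot u$ over

$$\mathcal R=\{u:k_\mu|a_\mu\cdot u|\le e^{-4}\text{ for all }\mu\}.$$

**Lemma 6.** *For all $b$ and $v$, the function $v\cdot\tilde u$ is $C\sqrt{\Lambda v^T\Sigma v}$-Lipschitz on $\mathcal G$.*

*Proof.* Consider a row with $k_\mu>0$. By (6), $k_\mu T_\mu'\ge e^{-4}$ on $[\xi_\mu^*-2,\xi_\mu^*]$, and $k_\mu T_\mu'\le e^4$ on $[\xi_\mu^*-2,\infty)$. So for $u\in\mathcal R$, the residual $r_\mu=\zeta_\mu-a_\mu\cdot u$ is at least $q_\mu$ if $\xi_\mu\ge\xi_\mu^*$, and at most $q_\mu$ if $\xi_\mu\le\xi_\mu^*-2$. In the term $(r_\mu-q_\mu)_+$ we may therefore replace $\zeta_\mu$ by

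$$\bar\zeta_\mu=T_\mu(\max(\xi_\mu,\xi_\mu^*-2)).$$

The function $k_\mu\bar\zeta_\mu$ is $e^4$-Lipschitz in $\xi_\mu$.

Take $\xi\in\mathcal G$ and $\xi'\ge\xi$ coordinatewise. Use primes for quantities at $\xi'$, and put $z_\mu=a_\mu\cdot(\tilde u'-\tilde u)$. Adding the optimality inequalities of the two constrained problems gives

$$\sum_\mu\Big[(\zeta'_\mu-\zeta_\mu-z_\mu)+k_\mu^2t_\mu(\bar\zeta'_\mu-\bar\zeta_\mu-z_\mu)\Big]z_\mu\ge0.$$

Here $t_\mu\in[0,1]$ is a secant slope of the positive part, and $t_\mu=1$ when $\xi_\mu\ge\xi_\mu^*$. By Cauchy–Schwarz,

$$\sum_\mu(1+k_\mu^2t_\mu)z_\mu^2\le\sum_\mu\Big[(\zeta'_\mu-\zeta_\mu)^2+k_\mu^2(\bar\zeta'_\mu-\bar\zeta_\mu)^2\Big]\le C|\xi'-\xi|^2. \tag{16}$$

The left side is at least $(\tilde u'-\tilde u)^TH_\xi(\tilde u'-\tilde u)$, which proves the bound for ordered pairs. For two arbitrary points of $\mathcal G$, compare each with their coordinatewise maximum. ∎

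### 4.3 Removing the bias

Choose $b$ to minimize

$$b\mapsto\mathbb E\Big[1_{\mathcal G}\max_{u\in\mathcal R}\big(b\cdot u-\Psi_\xi(u)\big)\Big].$$

This function is convex. It is finite and differentiable because $\Psi_\xi$ is uniformly strongly convex. It tends to infinity with $|b|$ because $\mathcal R$ contains a ball around $0$. Its gradient vanishes at a minimizer, which says exactly that

$$\mathbb E[1_{\mathcal G}\,\tilde u]=0. \tag{17}$$

The product Laplace measure satisfies a dimension-free Poincaré inequality. Consequently every 1-Lipschitz function $Z$ obeys $\Pr(|Z-\mathbb EZ|>t)\le Ce^{-ct}$ [15].

Fix $v\ne0$ and write $\varsigma=\sqrt{\Lambda v^T\Sigma v}$. Extend $v\cdot\tilde u$ from $\mathcal G$ to a $C\varsigma$-Lipschitz function $Z_v$ on $\mathbb R^n$. By (15), $\Pr(\mathcal G)\ge1/2$. So (17) gives $|\mathbb EZ_v|\le\sqrt{2\operatorname{Var}Z_v}\le C\varsigma$, and hence

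$$\Pr(|Z_v|\ge t\varsigma)\le Ce^{-ct}. \tag{18}$$

Let $\mathcal B$ be the event that $\xi\notin\mathcal G$ or that some constraint of $\mathcal R$ is active at $\tilde u$. For $v=k_\mu a_\mu$ we have $\varsigma\le1/L$. By (15), (18) and a union bound,

$$\Pr(\mathcal B)\le Cne^{-cL}\le(2n)^{-8}$$

when $C_1$ is large. Outside $\mathcal B$ the constrained minimizer is interior, so $\hat u=\tilde u$.

On $\mathcal B$ a crude bound suffices. Repeat the argument for (16) with two unconstrained minimizers, without introducing $\bar\zeta$. Since $k_\mu\le4n$, it gives $|A(\hat u'-\hat u)|\le Cn|\xi'-\xi|$ for all $\xi,\xi'$. Also $J_\mu\le(4n)^2$, so $\Sigma^{-1}\preceq Cn^2A^TA$. Thus $v\cdot\hat u$ is $Cn^2\varsigma$-Lipschitz everywhere.

By (18), $|v\cdot\hat u|\le C\varsigma$ with probability at least $1/2$. Concentration then gives $\|v\cdot\hat u\|_{L^4}\le Cn^2\varsigma$. Finally,

$$\mathbb E(v\cdot\hat u)^2\le\mathbb EZ_v^2+\|v\cdot\hat u\|_{L^4}^2\Pr(\mathcal B)^{1/2}\le C\Lambda\,v^T\Sigma v.$$

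Together with (12), this proves Theorem 5. ∎

## 5 An obstruction to exact equivalence

**Theorem 7.** *Let the signal be uniform on $[-1,1]$ and the noise be standard Laplace. There are an integer $N_0$ and a constant $c_0>0$ with the following property. If each component is measured directly $N_0$ times, then for every $P$, every individual M-estimator with unique minimizers has MSE at least $(1+c_0)\operatorname{tr}M$.*

*Proof.* Both the posterior and (3) separate over components, so take $P=1$. Split the $N_0=3+2k$ measurements into two groups.

For the first group, consider the data $p=(-\delta,-\delta,2)$ and $p'=-p$. On $[-1,1]$ the likelihood of $p$ is proportional to $e^{s-2|s+\delta|}$. For small $\delta>0$ it has positive mean but negative slope at $0$.

For the second group, let $o$ have $k$ entries equal to $2$ and $k$ equal to $-2$, and let $o'=0$. Their likelihoods on $[-1,1]$ are constant and proportional to $e^{-2k|s|}$, respectively.

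For large $k$, the posterior mean is therefore positive at $(p,o)$ and $(p',o')$, and negative at $(p,o')$ and $(p',o)$. By continuity, these signs persist with some margin $2\varepsilon>0$ when the four vectors range over small balls.

Suppose the M-estimate is at distance less than $\varepsilon$ from the posterior mean at all four pairs. Then every term of the objectives is finite on $[-\varepsilon,\varepsilon]$. On this interval the objectives for $(p,o)$ and $(p',o')$ are strictly decreasing, and the other two are strictly increasing. But the first two and the last two have the same sum, which is impossible.

So at least one of the four distances is at least $\varepsilon$. Integrate over the balls, where the density of the data is bounded below. The mean squared distance from the posterior mean is then at least a positive constant independent of the estimator. This quantity equals the excess MSE. ∎

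## 6 Discussion

For independent log-concave signal and additive noise, the cost of replacing Bayesian integration by convex optimization depends on whether the loss can adapt to each measurement. With a fixed regular shared pair and $N$ proportional to $P$, the worst-case factor is of order $P$, and ridge regression already achieves this order. With individual losses, the worst-case factor lies between $1+c_0$ and $C\log^4(2n)$. As a by-product, equation (8) determines the Bayes risk of every linear functional of the signal to within the latter factor.

Several questions remain open. We do not know whether individual M-estimators achieve a universal constant factor. Theorem 1 uses a very high signal-to-noise ratio, and it does not cover shared losses that change with the dimension or depend on $y$ other than through the residual. The vector $b$ in (14) is fixed before any data are seen, but we have not analyzed the cost of computing it. Finally, additivity is what allows a single vector $b$ to cancel the bias. Whether a polylogarithmic guarantee holds for the non-additive channels of [1] is not settled by our arguments.

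## References

[1] M. Advani and S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. *NIPS*, 2016. arXiv:1609.07060.

[2] D. Bean, P. Bickel, N. El Karoui and B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 110, 2013.

[3] M. Advani and S. Ganguli. Statistical mechanics of optimal convex inference in high dimensions. *Physical Review X*, 6, 2016.

[4] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50, 2022.

[5] B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

[6] S. Gupta, J. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.

[7] Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 30, 2024.

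[8] J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

[9] E. Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics*, 17, 1989.

[10] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[11] S. Kirkpatrick. Percolation and conduction. *Reviews of Modern Physics*, 45, 1973.

[12] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

[13] M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[14] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[15] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107, 1997.
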